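# A Short Proof of the Tracking Bound for Constant Step-Size Discrete Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short proof of the $\mathcal O(\mu+\varepsilon/\mu)$ mean-square tracking bound of Krishnamurthy, Wang, and Yin for discrete stochastic approximation with step size $\mu$. The setting is a finite Markov chain whose transition matrix switches within a fixed finite family with probability $\mathcal O(\varepsilon)$ per step, each matrix having a unique invariant distribution. The proof estimates the residual of the balance equations. Between switches, this residual obeys an exact first-order recursion driven by martingale differences. No Poisson equation, mixing estimate, or perturbed Lyapunov function is used. The bound holds at every time, with an explicit transient. It follows that the long-run probability of selecting a suboptimal code is $\mathcal O(\mu)$, provided that $\varepsilon=\mathcal O(\mu^2)$, the usual comparison conditions hold, and observations do not tie.**

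***Index Terms*—Discrete stochastic optimization, invariant distribution, martingale differences, spreading code adaptation, tracking.**

## I. Introduction

RANDOM search algorithms for discrete stochastic optimization move among candidate solutions by comparing noisy observations, and report the candidate visited most often [1]. When the optimum changes with time, old visits must be discounted. Krishnamurthy, Wang, and Yin [2] do this with a constant step-size filter, in order to adapt spreading codes in code-division multiple-access (CDMA) systems. Their main tracking theorem [2, Theorem 3] states that the filter follows the current invariant distribution of the search with mean-square error $\mathcal O(\mu+\varepsilon/\mu)$. Here $\mu$ is the step size and $\varepsilon$ is the switching rate of the environment. From it they derive a bound on the probability of choosing a wrong code [2, Corollary 2]. The aim of this paper is to prove these results by a simpler argument.

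The difficulty is that the input to the filter is correlated in time. In [2], following [3], the input is decomposed using a solution of Poisson's equation, and the four resulting error terms are estimated separately. Later mean-square analyses of regime-switching algorithms use perturbed Lyapunov functions, which add correction terms to the squared error [4]–[6]. For time-homogeneous noise, one can also condition on the state a mixing time earlier [7]. The recent tracking bound in [8] concerns deterministic drift and takes a covariance bound on the noise as a hypothesis. Each of these approaches needs quantitative control of the dependence in the noise.

The proof given here uses only the one-step conditional mean of the chain. It shows that the filter output nearly satisfies the balance equations, and then observes that a near-solution is close to the solution. The underlying idea is classical. Martingale differences and uniqueness of the invariant law were used by Breiman [9] to prove a strong law for Markov chains. Bounding the error in an invariant distribution by a residual is standard in perturbation theory [10]. The contribution of this paper is a one-step-lagged residual for which the constant step-size recursion is exact between switches and a switch has bounded cost. We have not found this argument in the tracking literature.

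The rest of the paper is organized as follows. Section II describes the algorithm and the assumptions. Section III states the tracking bound and the error probability bound. Section IV gives two examples, which show that the tracking bound is sharp in order and that ties cannot be ignored in the error probability bound. Section V concludes the paper. Appendix A contains the complete proof of the theorem, and Appendix B that of the corollary. No result of [2] is used in either.

## II. System Description and Problem Formulation

### A. Notation

- The codes are labeled $1,\dots,N$, where $N\ge2$. In [2], $N=2^P$ for spreading gain $P$.
- $e_1,\dots,e_N$ are the unit column vectors, and $\|\cdot\|$ is the Euclidean norm.
- A *mode* of a probability vector is an index at which its largest entry is attained.
- $\theta[n]$ is the environment at time $n$. It takes values in a finite set $\Theta$. In [2], it is the index of the optimal code.

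In environment $\theta$, an observation of code $i$ is a random variable $X_i$, and $\mathcal M_\theta$ is the set of codes with the largest mean. For independent observations of distinct codes, put $w_{ij}=\Pr(X_i>X_j)$, suppressing $\theta$. The comparison conditions of [2] require the following for $m\in\mathcal M_\theta$ and distinct $j,l\notin\mathcal M_\theta$:

$$\text{(C1)}\quad w_{mj}>w_{jm},\qquad\qquad \text{(C2)}\quad w_{ml}>w_{jl}.$$

### B. Constant Step-Size Algorithm

The state of the search is written $Y[n]=e_i$ when the current code is $i$. Fix $0<\mu<1$.

**Algorithm 1** ([2, Algorithm 3])

*Step 0—Initialization:* Choose $Y[0]$. Set $\pi[0]=Y[0]$, and let $\hat s[0]$ be the initial code.

*Step 1—Comparison:* If $Y[n]=e_i$, draw $j\ne i$ uniformly, and take fresh independent observations $X_i,X_j$ in environment $\theta[n+1]$. Set $Y[n+1]=e_j$ if $X_j>X_i$, and $Y[n+1]=e_i$ otherwise.

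*Step 2—Filtering:* Set

$$\pi[n+1]=(1-\mu)\pi[n]+\mu Y[n+1].\tag{1}$$

*Step 3—Estimation:* If the entry of $\pi[n+1]$ at the current code exceeds its entry at $\hat s[n]$, let $\hat s[n+1]$ be the current code. Otherwise set $\hat s[n+1]=\hat s[n]$. Increase $n$ and return to Step 1.

By (1), every $\pi[n]$ is a probability vector. In environment $\theta$, Step 1 has transition matrix $A_\theta$ with off-diagonal entries

$$a_{ij}=w_{ji}/(N-1).\tag{2}$$

### C. Assumptions

Let $\mathcal F_n$ be generated by $Y[0],\dots,Y[n]$ and $\theta[0],\dots,\theta[n+1]$, and write $\mathbf E_n$ for expectation given $\mathcal F_n$. The tracking theorem uses only (1) and the following properties.

**(A1)** $\mathbf E_nY[n+1]=A_{\theta[n+1]}^TY[n]$ for all $n$.

**(A2)** Each stochastic matrix $A_\theta$ has exactly one invariant distribution $\pi_\theta$.

**(A3)** There is a constant $q$ such that $\Pr(\theta[n+1]\ne\theta[n])\le q\varepsilon$ for all $n$.

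All three hold in the setting of [2]. Assumption (A1) restates Step 1. Assumption (A2) is what defines the target $\pi_\theta$ in [2, Theorem 3], and it is also checked directly in a remark in Appendix A. The hypermodel (M1) of [2] makes $\theta[n]$ a Markov chain with transition matrix $I+\varepsilon Q$, which gives (A3) with $q=\max_i|Q_{ii}|$.

## III. Tracking Analysis

### A. Mean-Square Error

The following theorem is our main result. Its proof is in Appendix A.

***Theorem 1:*** Under (A1)–(A3), there is a constant $\kappa$, depending only on the matrices $A_\theta$, such that for all $0<\mu<1$ and $n\ge1$,

$$\mathbf E\|\pi[n]-\pi_{\theta[n]}\|^2\le 6\kappa^2\left((1-\mu)^{n-1}+\mu+\frac{q\varepsilon}{\mu}\right).\tag{3}$$

In particular, for $n\ge n_\mu\triangleq1+\mu^{-1}\log(1/\mu)$,

$$\mathbf E\|\pi[n]-\pi_{\theta[n]}\|^2=\mathcal O\left(\mu+\frac{\varepsilon}{\mu}\right).\tag{4}$$

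Statement (4) is [2, Theorem 3]. No relation between $\mu$ and $\varepsilon$ is required. The matrices may be periodic or have transient states. The environment need not be Markov, and it may react to the past of the search.

*Remark:* The proof studies the residual $\pi[n]-A_{\theta[n]}^T\pi[n-1]$. Applying the inverse of $I-A_{\theta[n]}^T$ on zero-sum vectors to this residual gives the tracking error plus a correction of size $\mathcal O(\mu)$. Poisson's equation and perturbed Lyapunov functions construct corrections of this kind and carry them through the recursion. Here the inversion is done once, at the end, so there are no correction terms to propagate.

### B. Error Probability

The next result is proved in Appendix B.

***Corollary 1:*** Consider Algorithm 1 under (A1)–(A3). Suppose that, for every $\theta$, all modes of $\pi_\theta$ lie in $\mathcal M_\theta$. This holds if (C1) and (C2) hold and ties have probability zero. Then there is a constant $C$, independent of $\mu$, $\varepsilon$, and $n$, such that for $n\ge n_\mu$,

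$$\Pr\left(\hat s[n]\notin\mathcal M_{\theta[n]}\right)\le C\left(\mu+\frac{\varepsilon}{\mu}\right).\tag{5}$$

In particular, if $\varepsilon=\mathcal O(\mu^2)$, the error probability is $\mathcal O(\mu)$.

This implies the order $\mu^{1-2\alpha}$, $0<\alpha<1/2$, in [2, Corollary 2]. Three points about the statement should be made explicit.

1. The step-size condition is written $\mu=\mathcal O(\sqrt\varepsilon)$ in [2]. It is used there to obtain $\varepsilon/\mu=\mathcal O(\mu)$, so we state it as $\varepsilon=\mathcal O(\mu^2)$.
2. The proof in [2] identifies the optimum with the mode of $\pi_\theta$. We derive this property when there are no ties, as in the Gaussian observation model of [2]. Example 2 shows that (C1) and (C2) alone do not imply it.
3. When the optimum is unique, the event in (5) is the error event of [2]. We allow several optima because a code and its negative have the same signal-to-interference-plus-noise ratio.

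## IV. Examples

*Example 1: Sharpness of the Tracking Bound:* Take two codes and two environments. In environment $\theta$, code $\theta$ wins a comparison with probability $p\in(1/2,1)$, and there are no ties. Let the environment flip with probability $\varepsilon$ at each step, independently of the search.

Both rows of $A_\theta$ equal $\pi_\theta^T$. Hence, for $n\geq1$, the first entry of $Y[n]$ is $\frac12+(p-\frac12)\sigma[n]+\zeta[n]$, where $\sigma[n]=\pm1$ encodes the environment. Given the environment, the $\zeta[n]$ are independent, with mean zero and variance $p(1-p)$.

Put $\lambda=1-\mu$ and $\rho=1-2\varepsilon$, so that $\mathbf E\,\sigma[n]\sigma[n-k]=\rho^k$. Unrolling (1) and summing geometric series gives

$$
\begin{aligned}
\lim_{n\to\infty}\mathbf E\|\pi[n]-\pi_{\theta[n]}\|^2
&=\frac{2p(1-p)\mu}{1+\lambda}+2\left(p-\tfrac12\right)^2\left[\frac{\mu(1+\lambda\rho)}{(1+\lambda)(1-\lambda\rho)}-\frac{2\mu}{1-\lambda\rho}+1\right]\\
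&=\frac{2}{1+\lambda}\left[p(1-p)\mu+(2p-1)^2\frac{\varepsilon\lambda^2}{\mu+2\varepsilon\lambda}\right].
\end{aligned}
$$

For $\varepsilon\le\mu\le1/2$, this is at least $p(1-p)\mu+(2p-1)^2\varepsilon/(12\mu)$. Thus neither term in (4) can be improved in order. The smaller order $\mu+\varepsilon+\varepsilon^2/\mu$ stated in [6] refers to a different error, measured from an expectation of the target.

*Example 2: The Effect of Ties:* Take four codes in a fixed environment. Let $X_1=2$ with probability $3/5$ and $X_1=-2$ otherwise. Let $X_2=0$, and let $X_3$ and $X_4$ be uniform on $\{0,-1\}$. Code 1 is the only optimum, and

$$w_{1j}=\tfrac35,\quad w_{j1}=\tfrac25\quad(j\ne1),\qquad w_{23}=w_{24}=\tfrac12,\quad w_{32}=w_{42}=0,\quad w_{34}=w_{43}=\tfrac14 .$$

Conditions (C1) and (C2) hold. However, the invariant distribution of (2) is $(11,14,4,4)^T/33$, whose mode is the suboptimal code 2. By Theorem 1, the algorithm selects code 2 with probability tending to one as $\mu\to0$, for $n\ge n_\mu$.

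## V. Concluding Remarks

The tracking theorem of [2] follows from an exact recursion for the residual of the balance equations and from the fact that an injective linear map in finite dimensions is bounded below. The argument needs only rare switching and uniqueness of each invariant distribution in a finite family. The asynchronous and adaptive step-size variants in [2] are different recursions and were not considered here.

## Appendix A
## Proof of Theorem 1

We need one standard fact from linear algebra, whose proof is included.

***Lemma 1:*** Under (A2), there is a constant $\kappa$ such that, for every $\theta$ and every probability vector $p$,

$$\|p-\pi_\theta\|\le\kappa\,\|p-A_\theta^Tp\|.$$

*Proof:* Suppose that $v\ne0$ has zero sum and $A_\theta^Tv=v$. Entrywise, $|v|\le A_\theta^T|v|$. Both sides have the same sum, so they are equal. Then $|v|+v$ and $|v|-v$ normalize to invariant distributions with disjoint supports, contradicting (A2).

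Thus $I-A_\theta^T$ is injective on the finite-dimensional space of zero-sum vectors, and hence bounded below there. Apply this to $p-\pi_\theta$, and take the largest constant over the finitely many $\theta$. □

### Proof of Theorem 1

For $n\ge1$, define the residual

$$r[n]\triangleq\pi[n]-A_{\theta[n]}^T\pi[n-1].$$

It is a difference of two probability vectors, so $\|r[n]\|^2\le2$.

On the event $\{\theta[n+1]=\theta[n]\}$, which belongs to $\mathcal F_n$, substituting (1) for both $\pi[n+1]$ and $\pi[n]$ in the definition of $r[n+1]$ gives

$$r[n+1]=(1-\mu)\,r[n]+\mu\left(Y[n+1]-A_{\theta[n+1]}^TY[n]\right).\tag{6}$$

By (A1), the last bracket is the unit vector $Y[n+1]$ minus its conditional mean. It therefore has conditional mean zero and conditional second moment at most $1$. Hence, on this event,

$$\mathbf E_n\|r[n+1]\|^2\le(1-\mu)\|r[n]\|^2+\mu^2 .$$

On the complementary event, which has probability at most $q\varepsilon$, use $\|r[n+1]\|^2\le2$. Together these give

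$$\mathbf E\|r[n+1]\|^2\le(1-\mu)\,\mathbf E\|r[n]\|^2+\mu^2+2q\varepsilon .$$

Iterating from $n=1$ yields

$$\mathbf E\|r[n]\|^2\le2(1-\mu)^{n-1}+\mu+2q\varepsilon/\mu.\tag{7}$$

Finally, write $A=A_{\theta[n]}$. By (1),

$$\pi[n]-A^T\pi[n]=r[n]-\mu\left(A^TY[n]-A^T\pi[n-1]\right),$$

and the bracket is again a difference of probability vectors. Lemma 1 now gives

$$\|\pi[n]-\pi_{\theta[n]}\|^2\le\kappa^2\left(2\|r[n]\|^2+4\mu^2\right).$$

Taking expectations and using (7) proves (3). For $n\ge n_\mu$ we have $(1-\mu)^{n-1}\le\mu$, which proves (4). □

*Remark (Verification of (A2)):* Suppose that the matrix (2) has two invariant distributions. Applying the argument of Lemma 1 to their difference produces two with disjoint supports. No transition leaves the support of an invariant distribution. So, for $i$ in one support and $j$ in the other, $w_{ij}=w_{ji}=0$. Thus (A2) holds unless two distinct codes tie with probability one.

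Assumption (A2) also holds, regardless of ties, if (C1) holds and there is a single optimum $m$. In that case $a_{im}>0$ for all $i\ne m$, so every such support contains $m$.

## Appendix B
## Proof of Corollary 1

The following lemma is a version of the attraction property of Andradóttir [1, Theorem 2.1]. We prove it directly from the balance equations.

***Lemma 2:*** If (C1) and (C2) hold and ties have probability zero, then every mode of $\pi_\theta$ lies in $\mathcal M_\theta$.

*Proof:* Write $p=\pi_\theta$ and $\mathcal M=\mathcal M_\theta$. Put $f_{li}=p_lw_{il}-p_iw_{li}$ for $l\ne i$, and $f_{ii}=0$. By (2), $f_{li}$ is $N-1$ times the net stationary flow from $l$ to $i$. Thus $f_{li}=-f_{il}$ and $\sum_lf_{li}=0$.

Suppose that $j\notin\mathcal M$ is a mode. For every $m\in\mathcal M$, (C1) gives $f_{jm}\ge p_j(w_{mj}-w_{jm})>0$. Balance at $j$ then gives

$$\sum_{l\notin\mathcal M}f_{lj}=\sum_{m\in\mathcal M}f_{jm}>0.$$

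Fix $m\in\mathcal M$. For $l\notin\mathcal M$ with $l\ne j$, (C2) gives $w_{ml}>w_{jl}$, and the absence of ties gives $w_{lm}<w_{lj}$. Since $p_m\le p_j$, it follows that $f_{lm}\ge f_{lj}$. This also holds for $l=j$, because $f_{jm}>0=f_{jj}$.

Hence $\sum_{l\notin\mathcal M}f_{lm}>0$ for every $m\in\mathcal M$. But summing the balance equations over $m\in\mathcal M$ shows that $\sum_{m\in\mathcal M}\sum_{l\notin\mathcal M}f_{lm}=0$, a contradiction. □

### Proof of Corollary 1

The update (1) multiplies all entries by $1-\mu$ and then increases only the entry of the current code. By induction, Step 3 therefore keeps $\hat s[n]$ at a mode of $\pi[n]$.

By the hypothesis on the modes and finiteness of $\Theta$, there is $\Delta>0$ such that $\max_i\pi_\theta(i)-\pi_\theta(j)\ge\Delta$ for all $\theta$ and all $j\notin\mathcal M_\theta$.

Suppose that $\hat s[n]=j\notin\mathcal M_{\theta[n]}$, and let $m$ be a mode of $\pi_{\theta[n]}$. Then $d=\pi[n]-\pi_{\theta[n]}$ satisfies $d(j)-d(m)\ge\Delta$, so $\|d\|^2\ge\Delta^2/2$. Markov's inequality gives

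$$\Pr\left(\hat s[n]\notin\mathcal M_{\theta[n]}\right)\le\frac{2}{\Delta^2}\,\mathbf E\|\pi[n]-\pi_{\theta[n]}\|^2,$$

and (5) follows from Theorem 1. □

## References

[1] S. Andradóttir, "A global search method for discrete stochastic optimization," *SIAM J. Optim.*, vol. 6, no. 2, pp. 513–530, 1996.

[2] V. Krishnamurthy, X. Wang, and G. Yin, "Spreading code optimization and adaptation in CDMA via discrete stochastic approximation," *IEEE Trans. Inform. Theory*, vol. 50, no. 9, 2004, doi:10.1109/TIT.2004.833338.

[3] A. Benveniste, M. Métivier, and P. Priouret, *Adaptive Algorithms and Stochastic Approximations*. New York: Springer-Verlag, 1990.

[4] G. Yin, V. Krishnamurthy, and C. Ion, "Regime switching stochastic approximation algorithms with application to adaptive discrete stochastic optimization," *SIAM J. Optim.*, vol. 14, no. 4, pp. 1187–1215, 2004.

[5] G. Yin and V. Krishnamurthy, "Least mean square algorithms with Markov regime-switching limit," *IEEE Trans. Automat. Contr.*, vol. 50, no. 5, 2005.

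[6] M. Hamdi, V. Krishnamurthy, and G. Yin, "Tracking the empirical distribution of a Markov-modulated duplication-deletion random graph," arXiv:1303.0050, 2013.

[7] R. Srikant and L. Ying, "Finite-time error bounds for linear stochastic approximation and TD learning," in *Proc. Conf. Learning Theory*, 2019.

[8] S. Khodadadian, "Stochastic tracking of drifting affine fixed points," arXiv:2610.25699, 2026.

[9] L. Breiman, "The strong law of large numbers for a class of Markov chains," *Ann. Math. Statist.*, vol. 31, no. 3, pp. 801–803, 1960.

[10] P. J. Schweitzer, "Perturbation theory and finite Markov chains," *J. Appl. Probab.*, vol. 5, no. 2, pp. 401–413, 1968.
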